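# When New Predicates Are Essential in Recursive Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An Inductive Logic Programming (ILP) system *invents* a predicate when it defines one that occurs in neither the examples nor the background knowledge. Džeroski, Muggleton and Russell asked whether this is ever essential for representing data compactly. The usual counting argument fails once recursion is allowed, because the target predicate can stand in for the new ones. This paper studies the question for recursive function-free programs over a fixed finite domain, and proves exponential separations without complexity assumptions. For two-valued data we obtain a dichotomy. If the background relations are all Horn or all dual Horn, one new predicate can reduce the size of a program from $2^{n^{\Omega(1)}}$ to a polynomial in the arity $n$ of the target. Over every other background, new predicates of bounded arity can be removed at polynomial cost. For determinate programs of bounded depth, new predicates give an exponential saving over every background of bounded arity.

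## 1 Introduction

Since DUCE [Muggleton 1987] and CIGOL [Muggleton and Buntine 1988], learning systems have introduced new predicates in order to shorten their hypotheses. Doing so remains difficult, and most ILP systems do not attempt it [Cropper and Morel 2021]. It is therefore important to know what is lost without it. At the end of their study of determinate logic programs, Džeroski, Muggleton and Russell [Džeroski et al. 1992] left open whether some data sets have compact representations only with the help of new predicates.

Much of the existing theory concerns definability rather than size. Some theories are finitely axiomatizable only with additional predicates [Kleene 1952], and Stahl [Stahl 1995] investigates the hypothesis languages in which invention enlarges the class of definable concepts. Over a finite domain every concept can be listed, so only size is at issue.

Size bounds are known when the target is not used in its own definition. Gottlob et al. [Gottlob et al. 2014] separate non-recursive query languages by means of circuit lower bounds. Lagerkvist and Wahlström [Lagerkvist and Wahlström 2017] and Bulín and Kompatscher [Bulín and Kompatscher 2023] study the length of a single non-recursive clause. Shen and Zhao [Shen and Zhao 2014] treat propositional programs without new atoms.

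First-order recursion changes the problem. A clause may call the target on other arguments, and a derivation may pass through exponentially many such calls. A lower bound must exclude every way of deriving the members of a concept from one another. To our knowledge, no such bound was known over a fixed domain for a concept that has a short program with new predicates.

We obtain the following results. Recursion is allowed throughout, and the number of clauses is unrestricted.

| Programs | Background knowledge | Saving from new predicates |
|---|---|---|
| arbitrary | closed under a semilattice operation, e.g. Horn | exponential, from one ternary predicate |
| arbitrary | two-valued, neither Horn nor dual Horn | at most polynomial, at bounded arity |
| determinate, bounded depth | any, of bounded arity | exponential |

The first line is the main result. Its non-recursive case amounts to a gap between monotone and general circuits, of the kind proved in [Tardos 1988]. Our proof builds on the method of approximations [Razborov 1985] in its fusion form [Karchmer 1993]. It uses robust sunflowers [Rossman 2014] and limited independence, which appear in related bounds of [Harnik and Raz 2000] and [Cavalar et al. 2022]. The new part is the treatment of recursive literals. The underlying question, whether membership in a set can be inferred from its other members, goes back to [Trakhtenbrot 1970]. The second line applies the gadgets of [Schaefer 1978] to the target predicate itself.

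Section 2 gives the definitions and the results that we quote, and section 3 presents an example. Section 4 describes a transformation that removes new predicates. Section 5 contains the theorems and their proofs. Section 6 examines their limits, and section 7 lists open problems.

## 2 Programs with and without new predicates

We fix a finite domain $D$ containing two elements called 0 and 1. Clauses are definite and function-free. Their variables range over $D$, and the elements of $D$ may be used as constants. The background knowledge $\mathcal B$ is a finite set of relations on $D$, given as ground facts. The target predicate is $p$.

**Definition 1 Concepts and programs:**
*A concept is a set $R\subseteq D^n$. A program $\mathcal H$ is a set of clauses whose heads use $p$ or new predicates. It defines $R$ if $R$ is the extension of $p$ in the least model of $\mathcal B\cup\mathcal H$. Its size is its number of symbols.*

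To define $R$ is thus to solve the ILP problem in which the members of $R$ are the positive examples and all other tuples are negative.

**Definition 2 Plain programs and true clauses:**
*A program is plain if it uses no new predicates. A plain clause is true of $R$ if all its ground instances hold when $p$ is interpreted as $R$.*

Every clause of a plain program defining $R$ is true of $R$, and true clauses derive only members of $R$. We will also use the fact that in the last step of a shortest derivation of $p(x)$, the atom $p(x)$ does not occur in the body.

**Definition 3 Essential new predicates:**
*New predicates of bounded arity are inessential over $\mathcal B$ if, for each $j$, every program whose new predicates have arity at most $j$ can be replaced by a plain program that defines the same concept and is at most polynomially larger. Otherwise they are essential.*

**Definition 4 Determinacy and depth:**
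*A body literal is a generator if it contains a variable that has not occurred earlier in the clause, and a test otherwise. A clause is determinate if, for every tuple in $\{0,1\}^n$ matching its head, each generator in turn has exactly one answer, with $p$ interpreted as $R$. Head variables have depth zero. The new variables of a generator have depth one more than the greatest depth of its old variables, or depth one if it has none.*

This is the test for determinacy applied in Algorithm 1 of [Džeroski et al. 1992]. Recursive literals may be generators.

**Definition 5 Preservation:**
*An operation on $D$ preserves a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation. It is idempotent if $f(d,\dots,d)=d$ for all $d$, and trivial if it is a projection. A semilattice operation $\wedge$ is binary, idempotent, commutative and associative. We write $d\le d'$ for $d\wedge d'=d$.*

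On $\{0,1\}$, the relations preserved by conjunction are called *Horn*, and those preserved by disjunction *dual Horn*. On an ordered domain, the minimum preserves all unary predicates, equality, order and successor.

We rely on four known results. Logarithms are to base 2.

**Fact 1** [Geiger 1968]. *Let $\Gamma$ be a set of relations on $D$ that includes the singletons. A relation preserved by every operation preserving $\Gamma$ can be defined from $\Gamma$ and equality by conjunction and existential quantification.*

**Fact 2.** *If a non-trivial idempotent operation preserves $\Gamma$, then so does one of arity at most $\max(3,|D|)$* [Rosenberg 1986]. *On $\{0,1\}$ it can be chosen among conjunction, disjunction, ternary majority and $x\oplus y\oplus z$* [Post 1941]. *A relation preserved by majority is the conjunction of its projections on at most two coordinates* [Baker and Pixley 1975].

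A *$\rho$-random set* contains each element of the underlying set independently with probability $\rho$.

**Fact 3** [Rossman 2014]. *There is a constant $\kappa$ with the following property. Let $0<\rho,\delta\le 1/2$, and let $\mathcal F$ be a family of more than $(\kappa u\log(1/\delta)/\rho)^u$ sets of size $u\ge1$. Then some proper subset $\tau$ of a member of $\mathcal F$ is such that the union of $\tau$ with a $\rho$-random set contains a member of $\mathcal F$ with probability at least $1-\delta$.*

The *bias* of a parity $\chi$ is $|\mathbb E(-1)^\chi|$. Circuits of bounded depth have negations and AND and OR gates of unbounded fan-in. Their size counts gates and wires.

**Fact 4** [Braverman 2010, combined with Alon et al. 2003]. *For each depth there is a constant $c$ with the following property. Let $s\ge2$, $0<\delta\le1/2$ and $r\ge(\log(s/\delta))^c$. Suppose that, under a distribution on $\{0,1\}^N$, every nonempty parity of at most $r$ bits has bias at most $\delta N^{-r}$. Then the acceptance probability of any circuit of that depth and of size $s$ is within $2\delta$ of its acceptance probability under the uniform distribution.*

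We also use the fact that the values of a uniformly random polynomial of degree less than $t$ over a finite field are uniform and $t$-wise independent.

## 3 Example

Let $D=\{0,1\}$ and let the background be empty. The concept consists of the tuples $(x_1,y_1,\dots,x_k,y_k)$ with $x_h\ne y_h$ for every $h$. With a new predicate it has a short definition:

$$
\begin{aligned}
&\mathit{differ}(0,1).\qquad \mathit{differ}(1,0).\\
&p(X_1,Y_1,\dots,X_k,Y_k)\leftarrow \mathit{differ}(X_1,Y_1),\dots,\mathit{differ}(X_k,Y_k).
\end{aligned}
$$

A non-recursive plain clause defines a set closed under conjunction, and the conjunction of two distinct positive examples is negative. Hence a non-recursive plain program needs $2^k$ clauses. This is the usual argument for predicate invention.

With recursion the saving disappears:

$$
\begin{aligned}
&p(0,1,\dots,0,1).\qquad p(1,0,\dots,1,0).\\
&p(X_1,Y_1,\dots,X_k,Y_k)\leftarrow p(X_1,Y_1,\dots,X_1,Y_1),\ \dots,\ p(X_k,Y_k,\dots,X_k,Y_k).
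\end{aligned}
$$

All three clauses are true, and together they define the concept. Two positive examples have taken over the role of the table for $\mathit{differ}$.

## 4 Transforming programs to plain form

The device of the example is quite general. Put $r=\max(3,|D|)$. A *minor* of $R$ is a relation defined by one literal $p(V_1,\dots,V_n)$ with at most $|D|^r$ distinct variables. The number of possible minors does not depend on $n$.

Let $\mathcal H$ define $R$ using new predicates of arity at most $j$. The following transformation applies whenever step 2 can be carried out. Only the size of its output will concern us.

**Algorithm 1**

1. For each minor of $R$, choose one literal that defines it. Let $F$ be the set of true ground instances of the chosen literals.
2. For each new predicate $q$, take its extension in the least model of $\mathcal B\cup\mathcal H$. Find a shortest existentially quantified conjunction $\varphi_q$ that defines this relation from the minors, $\mathcal B$, constants and equality.
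3. Delete the clauses whose heads use new predicates. In the remaining clauses, replace each $q$-literal by a copy of $\varphi_q$ with fresh quantified variables, writing each minor as its chosen literal.
4. Remove equalities by substitution, discarding any clause that equates distinct constants. Output the resulting clauses together with $F$.

In section 3, the relation $\mathit{differ}$ is itself a minor.

## 5 Results

We first determine when the transformation succeeds.

**Theorem 1** *Fix $D$, $\mathcal B$ and $j$. Let $R\subseteq D^n$ be defined by a program of size $s$ whose new predicates have arity at most $j$.*

*(a) If no non-trivial idempotent operation preserves both $\mathcal B$ and $R$, then $R$ has a plain program of size $O(ns)$.*

*(b) If $D=\{0,1\}$, and neither conjunction nor disjunction preserves both $\mathcal B$ and $R$, then $R$ has a plain program of size $O(ns+n^3)$.*

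**Proof:** (a) Suppose that an operation of arity at most $r$ fails to preserve $R$. Write tuples witnessing this as the rows of a matrix. The matrix has at most $|D|^r$ distinct columns. Giving equal columns the same variable produces a minor that the operation fails to preserve.

Thus no non-trivial idempotent operation of arity at most $r$ preserves $\mathcal B$ and all the minors. By Fact 2, only projections preserve $\mathcal B$, the minors and the singletons. By Fact 1, the formulas $\varphi_q$ exist. There are finitely many possibilities for the set of minors and the extension of $q$, so the lengths of these formulas are bounded independently of $n$. The number of facts in $F$ is also bounded. The output therefore has size $O(ns)$.

Each output clause is true of $R$. Indeed, an assignment satisfying its body gives an assignment satisfying the original body in the least model of $\mathcal B\cup\mathcal H$. Conversely, every true instance of $\varphi_q$ follows from $\mathcal B\cup F$. By induction on derivations, the output derives every $p$-atom that $\mathcal H$ derives.

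(b) Assume that $R$ is nonempty and $n\ge2$. By part (a) and Fact 2, it remains to treat concepts preserved by majority or by $x\oplus y\oplus z$.

In the first case, use one clause with head $p(X_1,\dots,X_n)$. For each pair $a<b$, its body has a $p$-literal with $X_a$ and $X_b$ in their own positions and fresh variables elsewhere. This clause is true by Fact 2. For each pair of positions, and each pair of values occurring there in $R$, add one member of $R$ with those values as a fact. The program defines $R$ and has size $O(n^3)$.

In the second case, $R$ is an affine subspace. Write its dependent coordinates as affine functions of its free coordinates. If none involves two free coordinates, then $R$ is also preserved by majority. Otherwise choose a dependent coordinate involving two free ones. Form a $p$-literal with $U,V$ at these two, 0 at the other free coordinates, $W$ at the chosen coordinate, and fresh variables elsewhere.

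This literal has four true instances, which we add as facts. It defines $W=U\oplus V\oplus d$ for a constant $d$, so two copies define $W=U\oplus V$. A clause with $O(n^2)$ such literals checks all the equations of $R$. □

The next theorem shows that the remaining case is different. It applies even to programs that cover only a small part of the concept, provided that their clauses are true.

**Theorem 2** *Fix $j$ and a semilattice operation $\wedge$ on $D$ with $0<1$. There is $\gamma>0$ such that, for all large $n$, there are a concept $R$ of arity between $n$ and $2n$ and a nonempty set $C\subseteq R$ with the following properties, where $w=\lfloor n^\gamma\rfloor$.*

*(a) $R$ is defined by four facts for one new ternary predicate and one non-recursive determinate clause of size polynomial in $n$.*

*(b) Let $\mathcal B$ be any background of arity at most $j$ preserved by $\wedge$. A plain program of size at most $2^w$ whose clauses are true of $R$ derives fewer than $2^{-w}|C|$ members of $C$. In particular, it does not define $R$.*

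**Proof:** The concept will consist of a code together with all tuples of small weight. From a clause that derives many codewords we will construct a substitution that satisfies its body but not its head.

*Step 1: the concept.* Put

$$\ell=\lfloor n^{1/4}\rfloor,\qquad m=2^\ell,\qquad \theta=20\sqrt n,$$

and let $\rho$ be the power of two with $n^{-1/4}\le\rho<2n^{-1/4}$. There are $n$ *ordinary* coordinates and $\ell$ *index* coordinates. We identify a tuple over $\{0,1\}$ with the set of coordinates at which it is 1. The letters $\sigma,\tau,Y,Z$ always denote sets of ordinary coordinates.

Let $N=n\log(1/\rho)$, and let $P$ be a random polynomial of degree less than $2n^{33}$ over the field with $2^N$ elements. Regard each $a\in\{0,1\}^\ell$ as a field element by padding it with zeros. Cut $P(a)$ into $n$ blocks of $\log(1/\rho)$ bits. The *codeword* with index $a$ has $a$ in its index coordinates and the conjunctions of these blocks in its ordinary coordinates. Its ordinary part is thus a $\rho$-random set. Let $C$ be the set of the $m$ codewords, and put

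$$R=C\cup\{y\in\{0,1\}^{n+\ell}:|y|\le\theta\}.$$

For every $P$, membership in $R$ is decided by a NAND circuit of polynomial size. Introduce a new predicate for the four rows of the NAND table. Write one literal per gate, with every input used and the output set to 1. This proves (a).

*Step 2: three properties of the code.* A *rule set* $\Psi$ is a set of pairs $(\sigma,b)$, where $|\sigma|\le32$ and $b$ is any coordinate. There are at most $n^{33}$ such pairs. Define

$$\Psi(y)=\{b:(\sigma,b)\in\Psi\text{ for some }\sigma\subseteq y\}.$$

Let $K(\Psi)$ be the set of codewords $z$ for which some codeword $x\ne z$ satisfies $|\Psi(x)|>\theta$ and $\Psi(x)\subseteq z$. With probability tending to 1, the following all hold.

- **(P1)** Each codeword contains at most $n/2$ ordinary coordinates. Distinct codewords share at most $\theta/2$ coordinates.
- **(P2)** For a uniformly chosen index $a$, every nonempty parity of at most $n^{1/8}$ bits of $P(a)$ has bias at most $m^{-1/3}$.
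- **(P3)** For every rule set, $|K(\Psi)|<3n^{33}$.

Property (P1) follows from Chernoff bounds. Two codewords share fewer than $4\sqrt n$ ordinary coordinates in expectation. Each codeword or pair fails with probability $2^{-\Omega(\sqrt n)}$, and there are only $2^{O(n^{1/4})}$ of them.

For (P2), Chebyshev's inequality shows that a given parity fails with probability at most $m^{-1/3}$. There are $2^{O(n^{1/8}\log n)}$ parities.

For (P3), put $h=n^{33}$ and suppose that $|K(\Psi)|\ge3h$. Choose a source $x(z)\ne z$ for each $z\in K(\Psi)$. A loopless directed graph of out-degree at most one is 3-colourable. We can therefore select $h$ members of $K(\Psi)$, none of which is the source of a selected member.

There are at most $m^{2h}$ choices for the indices of these members and their sources. Fix the indices and condition on the sources. The selected codewords remain independent. Each contains a prescribed set of more than $\theta$ coordinates with probability at most $\rho^{\theta-\ell}\le2^{-\sqrt n}$. Summing over the at most $2^h$ rule sets bounds the probability of failure by $(2m^2\,2^{-\sqrt n})^h=o(1)$.

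Fix $P$ satisfying (P1)–(P3). Let $c$ be the constant of Fact 4 for depth 3. Choose $\gamma$ so small that, for large $n$,

$$w^8\le n^{1/16}\qquad\text{and}\qquad(3w^4)^c\le\lfloor n^{1/8}\rfloor .$$

Put $\varepsilon=2^{-w^4}$, and note that $\log n=o(w)$.

*Step 3: selecting a clause.* Suppose that (b) fails. Then one clause is used in the last step of a shortest derivation for each member of a set $X\subseteq C$ with $|X|\ge2^{-2w}m$. For $x\in X$, let $\alpha_x$ be the substitution used in that step. It sends the head to $p(x)$ and satisfies the body. For each recursive literal $e$ of the body, its tuple of arguments satisfies

$$\alpha_x(e)\in R\setminus\{x\}. \tag{1}$$

A *term* is a variable or constant of the clause.

For $T\subseteq C$ write $T_\tau=\{x\in T:\tau\subseteq x\}$. We say that $\tau$ *excludes* $T$ if $T_\tau$ is empty. For each recursive literal $e$ and each $Z$ with $|Z|\le w$, define the rule set

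$$\Psi_{e,Z}=\{(\sigma,b):|\sigma|\le32\text{ and }b\in\alpha_x(e)\text{ for all }x\in X_{Z\cup\sigma}\}.$$

For every rule set $\Psi$, fix a monotone circuit of polynomial size and fan-in two that decides whether $|\Psi(y)|>\theta$. Its inputs are the ordinary coordinates of $y$ and the constants. The following subsets of $X$ are called *marked*:

- $X$ itself;
- $T(v,d)=\{x\in X:\alpha_x(v)\not\ge d\}$, for each term $v$ and each $d\in D$;
- $\{x\in X:g(x)=0\}$, for each gate $g$ in the circuit of some $\Psi_{e,Z}$.

We now prune $X$. While there are a marked set $T$ and a set $\tau$ with $|\tau|\le w^3$ and $0<|T_\tau|\le\varepsilon m$, delete $T_\tau$ from $X$ and recompute the rule sets and marked sets.

As $X$ shrinks, each $\Psi_{e,Z}$ can only grow, so it takes at most $n^{33}+1$ values. Hence only $2^{O(w\log n)}$ conditions are ever used to define marked sets. Each condition causes at most one deletion for each $\tau$. The total number of codewords deleted is at most

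$$2^{O(w^3\log n)}\varepsilon m<2^{-2w}m .$$

At the end, therefore, $X$ is nonempty, and

$$T_\tau=\emptyset\ \text{ or }\ |T_\tau|>\varepsilon m\qquad\text{for all marked }T\text{ and all }|\tau|\le w^3. \tag{2}$$

From now on, all notation refers to this final $X$.

*Step 4: counting minimal excluding sets.* Let $T$ be marked, let $u\ge1$, and let $|Z|+u\le w^3$. Consider the inclusion-minimal sets $\sigma$ such that $Z\cup\sigma$ excludes $T$. They are disjoint from $Z$. Let $\mathcal F$ consist of those of size $u$. We claim that

$$|\mathcal F|\le(w^8/\rho)^u. \tag{3}$$

Otherwise apply Fact 3 with $\delta=\varepsilon/4$. It gives a proper subset $\tau$ of a member of $\mathcal F$ such that the event

$$\text{“the set contains }\tau\text{ but contains no member of }\mathcal F\text{”}$$

has probability at most $\varepsilon/4$ for a $\rho$-random set. As a function of the $N$ underlying bits, this event has a circuit of depth 3 and size at most $2^{w^4}$.

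Apply Fact 4 with $r=\lfloor n^{1/8}\rfloor$ and $\delta=\varepsilon/4$. Its hypothesis follows from (P2), since $m^{-1/3}\le\delta N^{-r}$. So the event holds for at most $3\varepsilon m/4$ codewords. But it holds for every member of $T_{Z\cup\tau}$, and this set is nonempty by minimality. This contradicts (2), and (3) follows.

*Step 5: a sparse random set.* Let $Y$ be a $\rho n^{-1/8}$-random set of ordinary coordinates. By (3), the expected number of members of any such family $\mathcal F$ contained in $Y$ is at most $n^{-u/16}$. We show that the following all hold with probability tending to 1.

- **(Y1)** $|Y|>\theta$, and no codeword contains $Y$.
- **(Y2)** No subset of $Y$ of size at most $w^3$ excludes $X$.
- **(Y3)** If a subset of $Y$ of size at most $w^3$ excludes a marked set, then so does a subset of $Y$ of size at most $w^2$.
- **(Y4)** For each recursive literal $e$ there is $Z\subseteq Y$, with $|Z|\le w$, such that the following holds for every argument $v$ of $e$. If a subset of $Y$ of size at most $w^2$ excludes $T(v,1)$, then so does $Z\cup\sigma$ for some $\sigma\subseteq Y$ with $|\sigma|\le32$.

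For (Y1), the size of $Y$ is binomial with mean at least $n^{5/8}$. By (P1), the probability that some codeword contains $Y$ is at most $m(1-\rho n^{-1/8})^{n/2}=o(1)$.

Since $X$ is nonempty, (Y2) fails with probability at most $\sum_{u\ge1}n^{-u/16}=o(1)$. Likewise, (Y3) fails with probability at most $2^{O(w\log n)}\sum_{u>w^2}n^{-u/16}=o(1)$.

For (Y4), fix $e$ and start with $Z=\emptyset$. If the required property fails for an argument $v$, then $Y\setminus Z$ contains a minimal $\sigma$ such that $Z\cup\sigma$ excludes $T(v,1)$, with $33\le|\sigma|\le w^2$. Add $\sigma$ to $Z$. Repeat until the property holds or $|Z|>w$.

In the second case, $Y$ contains a sequence of disjoint sets of this kind, with sizes $u_1,\dots,u_k\ge33$ and total size $u>w$. At each step there are at most $2n$ choices of $v$. By (3), the expected number of such sequences with given sizes is at most

$$\prod_{a=1}^k 2n\cdot n^{-u_a/16}\le n^{-u/32}.$$

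There are at most $2^u$ sequences of sizes with total $u$, and at most $2^w$ literals $e$. So (Y4) fails with probability at most $2^w\sum_{u>w}(2n^{-1/32})^u=o(1)$.

Fix $Y$ satisfying (Y1)–(Y4).

*Step 6: the substitution.* Call $\tau$ *short* if $\tau\subseteq Y$ and $|\tau|\le w^3$. For short $\tau$, the set $X_\tau$ is nonempty by (Y2), and we put

$$\alpha_\tau(v)=\bigwedge_{x\in X_\tau}\alpha_x(v).$$

This value is nondecreasing in $\tau$. Moreover, $\alpha_\tau(v)\ge d$ exactly when $\tau$ excludes $T(v,d)$.

Fix a term $v$. For each $d$ such that some short set excludes $T(v,d)$, use (Y3) to choose one of size at most $w^2$. Let $\tau_v$ be the union of the chosen sets, so that $|\tau_v|\le|D|w^2$. Define $\beta(v)=\alpha_{\tau_v}(v)$. By construction, for every short $\tau$,

$$\alpha_\tau(v)\le\beta(v),\quad\text{with equality if }\tau\supseteq\tau_v. \tag{4}$$

The map $\beta$ fixes constants. Its values on the arguments of the head and of the recursive literals lie in $\{0,1\}$, since they are meets of such values.

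The head is false under $\beta$. For $b\in Y$, applying (4) with $\tau=\{b\}$ shows that the head has value 1 at coordinate $b$. The head tuple therefore contains $Y$, and by (Y1) it is not in $R$.

Every background literal is true under $\beta$. The union $\tau$ of the sets $\tau_v$ over its at most $j$ arguments is short. By (4), its tuple under $\beta$ is the meet of its tuples under $\alpha_x$ for $x\in X_\tau$. These belong to the relation, which is preserved by $\wedge$.

*Step 7: the recursive literals.* Let $e$ be a recursive literal and put $G=\beta(e)$. If $|G|\le\theta$, then $G\in R$. Suppose that $|G|>\theta$. Take $Z$ from (Y4) and put $\Psi=\Psi_{e,Z}$.

If $b\in G$ and $v$ is the argument of $e$ at coordinate $b$, then $\tau_v$ excludes $T(v,1)$. By (Y3) and (Y4), it follows that $b\in\Psi(Y)$. Hence $|\Psi(Y)|>\theta$, and the circuit for $\Psi$ accepts $Y$.

For every gate $g$ of this circuit with $g(Y)=1$, some subset of $Y$ of size at most $w^2$ excludes $\{x\in X:g(x)=0\}$. This is proved by induction:

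- for the constant 1, use the empty set;
- for an input coordinate, use its singleton;
- for an OR gate, use the set of a true input;
- for an AND gate, take the union of the sets of its inputs and apply (Y3).

At the output gate we obtain $\tau_0\subseteq Y$, of size at most $w^2$, such that $|\Psi(x)|>\theta$ for all $x\in X_{\tau_0}$.

Let $x\in X_{Z\cup\tau_0}$. The definition of $\Psi$ gives $\Psi(x)\subseteq\alpha_x(e)$, so $\alpha_x(e)$ has more than $\theta$ elements. By (1), it is a codeword different from $x$. Therefore

$$\alpha_x(e)\in K(\Psi)\qquad\text{for all }x\in X_{Z\cup\tau_0}. \tag{5}$$

By (P1), at most one codeword contains more than three quarters of $G$. Call it $z$, if it exists. Every other member of $K(\Psi)$ misses at least a quarter of $G$. By averaging, given any collection of these other members, some coordinate of $G$ is missed by at least a quarter of them. Repeating this choice and using (P3), we find $O(\log n)$ coordinates of $G$ such that every member of $K(\Psi)$ other than $z$ misses one of them.

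Let $\tau$ be the union of $Z$, $\tau_0$ and the sets $\tau_v$ for the arguments of $e$ at these coordinates. Its size is $O(w^2\log n)\le w^3/2$, so $X_\tau$ is nonempty. For every $x\in X_\tau$, the tuple $\alpha_x(e)$ contains all the chosen coordinates. By (5), the codeword $z$ exists and $\alpha_x(e)=z$.

Finally, let $v$ be any argument of $e$. The set $\tau\cup\tau_v$ is short, and $X_{\tau\cup\tau_v}$ is a nonempty subset of $X_\tau$. By (4), $\beta(v)$ is the corresponding coordinate of $z$. Hence $G=z\in R$.

Thus $\beta$ satisfies the whole body but not the head, contrary to the truth of the clause. □

Together, the two theorems classify all two-valued backgrounds.

**Theorem 3** *Let $D=\{0,1\}$. New predicates of bounded arity are essential over $\mathcal B$ if and only if the relations of $\mathcal B$ are all Horn or all dual Horn. In that case a single ternary predicate gives a gap between polynomial size and size $2^{n^{\Omega(1)}}$.*

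**Proof:** If all the relations are Horn, apply Theorem 2 to conjunction. If all are dual Horn, first exchange the names 0 and 1. Otherwise neither operation preserves $\mathcal B$, and Theorem 1(b) applies to every concept. □

We now turn to determinate programs of bounded depth, which are the subject of [Džeroski et al. 1992]. We allow any number of clauses and recursion at any arity. In this language no background of bounded arity compensates for the absence of new predicates.

**Theorem 4** *For all $i$ and $j$ there is $\gamma>0$ such that, for all large $n$, some concept $R\subseteq\{0,1\}^n$ has the following properties.*

*(a) With new predicates, $R$ is defined by a non-recursive program of polynomial size in which every variable has depth zero.*

*(b) Over every domain, and every background of arity at most $j$, a plain determinate program of depth at most $i$ that defines $R$ has size greater than $2^{n^\gamma}$.*

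**Proof:** We choose $R$ so that recursive literals can be replaced by small tables. A plain program then becomes a circuit of bounded depth.

Assume $j\ge2$. Let $s_*$ be a polynomial in $n$, depending only on $i$ and $j$, to be specified below. Let $P$ be a random polynomial of degree less than $4s_*^3$ over the field with $2^n$ elements. Let $R$ consist of those $x$ for which the first $\lceil2n/3\rceil$ bits of $P(x)$ vanish. The events $x\in R$ have probability $\pi=2^{-\lceil2n/3\rceil}$ and are $4s_*^3$-wise independent.

For (a), take a NAND circuit of polynomial size for $R$. Let the arguments of $q_g$ be the inputs and the values of the first $g$ gates, with $q_0=p$. For each possible pair of values $a,b$ at the inputs of gate $g+1$, include the clause

$$q_g(\dots a\dots b\dots)\leftarrow q_{g+1}(\dots a\dots b\dots,\ d),$$

where $d$ is the constant $\mathrm{NAND}(a,b)$. The other arguments are variables copied from the head. One unit clause states that the last predicate holds whenever the output gate has value 1.

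For (b), we first show that the following hold with probability tending to 1, simultaneously for all $s$ with $n\le s\le s_*$.

- **(Q1)** Let a circuit of size at most $s$ compute, from $x\in\{0,1\}^n$, the values of some arguments of a $p$-literal whose other arguments are variables. If the literal has exactly one answer for every $x$, then the circuit has fewer than $s^3$ distinct outputs.
- **(Q2)** If $g:\{0,1\}^n\to\{0,1\}^n$ has a circuit of size at most $s$, then the set $\{g(x):x\in R,\ g(x)\in R,\ g(x)\ne x\}$ has fewer than $3s^2$ members.
- **(Q3)** With $M=\pi2^n$, we have $M/2\le|R|\le2M$. Under the uniform distribution on $R$, every nonempty parity of at most $\sqrt n$ bits has bias at most $2M^{-1/3}$.

For each $s$ there are at most $2^{s^2}$ choices of circuit and literal.

For (Q1), fix a circuit, a literal and $s^3$ distinct outputs. The sets of Boolean completions of these outputs are disjoint. Let $\nu$ be the number of completions of one output that lie in $R$, and let $\lambda=\mathbb E\nu$. The first four moments of $\nu$ are binomial, so

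$$\mathbb E(\nu-1)^2\ge\lambda/2+(\lambda-1)^2\ge(1+\lambda^2)/4,$$

$$\mathbb E(\nu-1)^4\le1+\lambda+7\lambda^2+6\lambda^3+\lambda^4\le16(1+\lambda^2)^2.$$

Put $a=\mathbb E(\nu-1)^2/\mathbb E(\nu-1)^4$. The quantity $(1-a(\nu-1)^2)^2$ is nonnegative, equals 1 when $\nu=1$, and has expectation at most $1-2^{-8}$. The product of these quantities over the $s^3$ outputs has degree $4s^3$ in the membership indicators, so its expectation factors. Thus all the outputs have exactly one completion with probability at most $(1-2^{-8})^{s^3}$. A union bound proves (Q1).

For (Q2), suppose that the set has $3s^2$ members, and choose one $x$ for each. Every pair $\{x,g(x)\}$ meets at most two of the others, so $s^2$ of the pairs are disjoint. For a fixed $g$, the expected number of such collections inside $R$ is at most $(2^n\pi^2)^{s^2}\le2^{-ns^2/3}$. Again a union bound suffices.

For (Q3), the size of $R$ has mean $M$ and variance at most $M$. The signed sum of a nonempty parity over $R$ has mean zero and variance at most $M$. It therefore exceeds $M^{2/3}$ in absolute value with probability at most $M^{-1/3}$, and there are only $2^{O(\sqrt n\log n)}$ parities.

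Fix $R$ with these properties, and consider a clause of a plain determinate program defining it. Given $x\in\{0,1\}^n$, assign to each head variable the value of $x$ at its first occurrence. By determinacy, every variable of the clause becomes a function of $x$.

We claim that a variable of depth at most $h$ is a function of at most $j^h$ bits, each computed from $x$ by a circuit of depth $d_h$ and size $s_h$. Here the constants $d_h$ and polynomials $s_h$ depend only on $i$ and $j$. This is clear for $h=0$. A background generator preserves the claim, because its new variables are functions of fewer than $j$ old ones.

Consider a recursive generator introducing variables of depth $h$. Its bound arguments are Boolean, since it always has an answer. By induction they are computed by a circuit of bounded depth and size $s=O(ns_{h-1})$. By (Q1), this circuit has fewer than $s^3$ outputs. Comparing its output with each of them computes every new variable in bounded depth and size $s_h=O(ns^3)$. This proves the claim.

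The recurrence for $s_h$ does not depend on $R$ or on the background. We take $s_*$ to be a sufficiently large constant multiple of $ns_i$.

It follows that matching the head, each background test, and the condition that the arguments of a recursive test are Boolean all have circuits of bounded depth and polynomial size. The arguments of a recursive test, with non-Boolean values replaced by 0, form a map $g$ covered by (Q2). Replace that test by the condition that its arguments are Boolean and that $g(x)$ belongs to the small set in (Q2). Take the conjunction of the conditions in each clause, and the disjunction over the clauses.

The resulting circuit accepts only members of $R$, because the clauses are true. It accepts every $x\in R$, because the last step of a shortest derivation of $p(x)$ calls only members of $R$ other than $x$. If the program has size at most $2^{n^\gamma}$, the circuit has bounded depth and size $2^{n^\gamma}n^{O(1)}$.

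For sufficiently small $\gamma$, (Q3) allows us to apply Fact 4 with $r=\lfloor\sqrt n\rfloor$ and $\delta=1/10$. The circuit accepts all of $R$, so it accepts at least four fifths of $\{0,1\}^n$. This contradicts $|R|\le2M$. □

## 6 On the limits of the results

Theorem 2 requires the clauses to be true, and this requirement cannot be dropped. Let $R\subseteq\{0,1\}^n$ have a circuit of size $s$, and choose $c\in\{0,1\}^{n-3}$. Assert the four facts

$$p(0,0,1,c),\qquad p(0,1,1,c),\qquad p(1,0,1,c),\qquad p(1,1,0,c).$$

Using $p(U,V,W,c)$ as a NAND gate, write one clause that accepts $x$ when $x\in R$ and $x$ does not end in $c$. By induction on derivations, no further tuple ending in $c$ is derived. The result is a plain program of size $O(n(s+n))$ that is wrong on at most eight tuples.

If $c$ is chosen at random, the expected error under any distribution is at most $2^{3-n}$. Any PAC learner that outputs circuits can therefore be made to output plain recursive programs, with this much additional expected error. What new predicates provide is a compact theory whose individual clauses are true.

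Theorem 1 removes new predicates of bounded arity only. Suppose that a two-valued background is neither Horn nor dual Horn. By Theorem 1(b), every concept with a small nondeterministic circuit then has a small plain program, since such a circuit is one clause over a new NAND predicate. On the other hand, arbitrary function-free programs can be evaluated in exponential time. A proof that predicates of unbounded arity give a superpolynomial saving over such a background would therefore show that $\mathrm{EXP}\not\subseteq\mathrm{NP}/\mathrm{poly}$.

Finally, the absence of function symbols is what makes lower bounds difficult. With function symbols and no background, a concept consisting of one very large term already gives a separation. Recursion has no other positive example to use, whereas new predicates can build the term by repeated doubling.

## 7 Further work

The classification in Theorem 3 is complete only for two-valued backgrounds. On larger domains, Theorem 1 covers backgrounds preserved by no non-trivial idempotent operation, and Theorem 2 covers those preserved by a semilattice operation. We do not know where the boundary lies between them, or whether it is decidable.

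Our exponents $\gamma$ are small, and our hard concepts are chosen at random from families of short programs. It would be useful to have a natural concept with the same behaviour, and a lower bound closer to $2^{\Omega(n)}$.

Theorem 4 uses the original test for determinacy. A weaker definition asks only for at most one answer on those examples that satisfy all the earlier literals. Theorem 2 covers that definition over semilattice backgrounds, but we have not extended Theorem 4 to recursive generators of this kind.

## References

[Alon et al. 2003] N. Alon, O. Goldreich and Y. Mansour. Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88(3): 107–110, 2003.

[Baker and Pixley 1975] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143: 165–174, 1975.

[Braverman 2010] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 57(5), 2010.

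[Bulín and Kompatscher 2023] J. Bulín and M. Kompatscher. Short definitions in constraint languages. In *Proc. Mathematical Foundations of Computer Science*, 2023.

[Cavalar et al. 2022] B. P. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, 84, 2022.

[Cropper and Morel 2021] A. Cropper and R. Morel. Predicate invention by learning from failures. Preprint, 2021.

[Džeroski et al. 1992] S. Džeroski, S. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *Proc. Fifth Workshop on Computational Learning Theory*, pages 128–135, 1992.

[Geiger 1968] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27: 95–100, 1968.

[Gottlob et al. 2014] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick and M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artificial Intelligence*, 213: 42–59, 2014.

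[Harnik and Raz 2000] D. Harnik and R. Raz. Higher lower bounds on monotone size. In *Proc. ACM Symposium on Theory of Computing*, 2000.

[Karchmer 1993] M. Karchmer. On proving lower bounds for circuit size. In *Proc. Structure in Complexity Theory*, 1993.

[Kleene 1952] S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the American Mathematical Society*, 10, 1952.

[Lagerkvist and Wahlström 2017] V. Lagerkvist and M. Wahlström. The power of primitive positive definitions with polynomially many variables. *Journal of Logic and Computation*, 27(5), 2017.

[Muggleton 1987] S. Muggleton. Duce, an oracle-based approach to constructive induction. In *Proc. Tenth International Joint Conference on Artificial Intelligence*, pages 287–292, 1987.

[Muggleton and Buntine 1988] S. Muggleton and W. Buntine. Machine invention of first-order predicates by inverting resolution. In *Proc. Fifth International Conference on Machine Learning*, pages 339–352, 1988.

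[Post 1941] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[Razborov 1985] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31: 354–357, 1985.

[Rosenberg 1986] I. G. Rosenberg. Minimal clones I: the five types. In *Lectures in Universal Algebra*, pages 405–427, North-Holland, 1986.

[Rossman 2014] B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM Journal on Computing*, 43(1): 256–279, 2014.

[Schaefer 1978] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. ACM Symposium on Theory of Computing*, pages 216–226, 1978.

[Shen and Zhao 2014] Y. Shen and X. Zhao. Canonical logic programs are succinctly incomparable with propositional formulas. In *Proc. Principles of Knowledge Representation and Reasoning*, 2014.

[Stahl 1995] I. Stahl. The appropriateness of predicate invention as bias shift operation in ILP. *Machine Learning*, 20: 95–117, 1995.

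[Tardos 1988] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8(1): 141–142, 1988.

[Trakhtenbrot 1970] B. A. Trakhtenbrot. On autoreducibility. *Soviet Mathematics Doklady*, 11: 814–817, 1970.
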